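\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\L}{\mathcal{L}}

\newtheorem{thm}{Theorem}
{\theoremstyle{definition}\newtheorem*{axiom}{Axiom}}
{\theoremstyle{definition}\newtheorem{example}{Example}}

\title{Expected Utility from Independence and Indifferent Points: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Bauch showed that a complete and transitive preference over lotteries on finitely many prizes has an expected utility representation exactly when it satisfies Independence and some mutually indifferent lotteries span a hyperplane. I give a short algebraic proof. The utility is specified on a basis of lotteries, and one identity between mixtures verifies the representation. No continuity argument or earlier representation theorem is needed.
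\end{abstract}

\section{Introduction}
The von Neumann--Morgenstern theorem obtains expected utility from weak order, Independence and continuity. For finitely many prizes, \citet{bauch} discovered that continuity can be exchanged for an axiom he calls Indifferent Points, which asks that some indifference class contain enough lotteries to span a hyperplane. His proof first recovers continuity from the new axioms and then invokes the classical theorem.

This note proves both directions of Bauch's theorem directly, under the same assumptions. The indifferent lotteries and one further lottery form a basis. Expanding the difference of any two lotteries in this basis, and moving the negative terms to the other side, gives an equality of two mixtures. From that equality, Independence determines how the two lotteries are ranked.

The theorem and the axiom are Bauch's. He also notes that the result can be understood through the lexicographic representation of \citet{hausner}. A related characterization by \citet{ozbek} uses indifferent pairs in prescribed positions and a weaker form of Independence. The tools used below are old ones. Substituting indifferent lotteries into a mixture is part of the textbook proof of the classical theorem \citep[Chapter 2]{luce}, and working with differences of lotteries is standard for incomplete preferences \citep{shapley,dubra}. My contribution is only to observe that, in a suitable basis, these tools reduce Bauch's theorem to a single computation.

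Section \ref{sec:framework} states the theorem and illustrates the argument. Section \ref{sec:relation} compares it with other routes to the result. The complete proof is in the appendix.

\section{Framework and Analysis}\label{sec:framework}
Fix prizes $X=\{x_0,\ldots,x_n\}$ with $n\geq 2$. A lottery is a vector in $\R^X$ whose coordinates are non-negative and sum to one. The lotteries form an $n$-dimensional simplex $\L$. A \emph{weak preference} is a complete and transitive relation $\succeq$ on $\L$, with indifference $\sim$ and strict part $\succ$. Two axioms are considered.

\begin{axiom}[Independence, IND]
Whenever $p,q,r\in\L$ and $0<\alpha\leq 1$,
\[
p\succeq q \iff \alpha p+(1-\alpha)r\succeq \alpha q+(1-\alpha)r .
\]
\end{axiom}

\begin{axiom}[Indifferent Points, IP]
Some indifference class contains $n$ affinely independent lotteries $p_1,\ldots,p_n$.
\end{axiom}

Affine independence means that $p_2-p_1,\ldots,p_n-p_1$ are linearly independent. Bauch deletes the coordinate of $x_0$ and requires the $n$ lotteries to span a hyperplane of $\R^n$. This is the same condition, because the deletion is a linear isomorphism from the vectors with coordinate sum zero onto $\R^n$.

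\begin{thm}[Bauch]\label{thm:main}
For a weak preference $\succeq$ on $\L$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\succeq$ satisfies IND and IP.
\item There is a function $u\colon X\to\R$ such that, for all $p,q\in\L$,
\[
p\succeq q\iff \sum_{x\in X}p(x)u(x)\geq\sum_{x\in X}q(x)u(x).
\]
\end{enumerate}
\end{thm}

To find the utility, take any lottery $p_0$ outside the affine hull of $p_1,\ldots,p_n$. Give $p_1,\ldots,p_n$ the value $0$, give $p_0$ the value $1$, $0$ or $-1$ according as it is better than, indifferent to or worse than them, and extend linearly. An example shows how the axioms force the resulting ranking.

\begin{example}
With three prizes, let a weak preference satisfy IND, and suppose that
\[
p_0=(0,0,1)\ \succ\ p_1=(0,1,0)\ \sim\ p_2=(\tfrac12,0,\tfrac12).
\]
The recipe gives $u=(-1,0,1)$, so $p=(\tfrac14,0,\tfrac34)$ should be better than $q=(0,\tfrac34,\tfrac14)$. Indeed, $4(p-q)=p_0-3p_1+2p_2$, and therefore
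\[
\frac{4p+3p_1}{7}=\frac{4q+p_0+2p_2}{7}\sim\frac{4q+p_0+2p_1}{7}\succ\frac{4q+3p_1}{7}.
\]
Cancelling $p_1$ from the two ends by IND yields $p\succ q$.
\end{example}

The proof that (i) implies (ii) is this computation with general coefficients.

\section{Relation to other Proofs}\label{sec:relation}
The proof of \citet{bauch} rests on three lemmata, which extend indifference to affine hulls, order the lotteries on a line and translate indifference sets. A case analysis then identifies the strictly better and worse sets with open half-spaces. This gives continuity, and the von Neumann--Morgenstern theorem supplies the utility. Here, display \eqref{eq:main} takes the place of all these steps, including the classical theorem. Its nearest relative in Bauch's paper is the translation lemma (Lemma A3), which also writes one lottery as a mixture in two ways and then applies IND.

For the converse, Bauch uses his Proposition 1, which is proved by a Baire category argument and an induction. That proposition has separate interest, since it does not assume IND, and I do not reprove it. For Theorem \ref{thm:main}, a dimension count is enough.

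A second route starts from \citet{hausner}, who represents a weak preference satisfying IND lexicographically by expected utility functionals. Under IP, all these functionals are constant on one hyperplane, so a single one suffices. This deduction is brief, but it leaves the work to Hausner's more general theorem.

One could also use the cone $\{\lambda(p-q)\mid\lambda\geq0,\ p\succeq q\}$ studied by \citet{shapley} and \citet{dubra}. One would show that it is convex, that it determines the preference, and that under IP it is a half-space or the whole space of differences. The proof below owes its point of view to this method, but it does not need the cone or any of these properties. Splitting a difference of lotteries into positive and negative parts and cancelling by IND is likewise familiar; see \citet[Lemmas 4.3 and 4.4]{leonetti}. There the split is taken prize by prize. Here it is taken in the basis $p_0,\ldots,p_n$, where all basis vectors but one are indifferent.

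\appendix
\section{Proof}
Write $[p,q]=1$, $0$ or $-1$ according as $p\succ q$, $p\sim q$ or $q\succ p$. By IND, mixing $p$ and $q$ with the same lottery, with the same positive weight on $p$ and $q$, does not change $[p,q]$. In particular, replacing one component of a mixture by an indifferent lottery gives an indifferent mixture. For $c\in\R$, put $c^+=\max(c,0)$ and $c^-=\max(-c,0)$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{(i)$\Rightarrow$(ii).} Take $p_1\sim\dots\sim p_n$ from IP. As $\L$ has dimension $n$, some lottery $p_0$ lies outside their affine hull. The vectors $p_0,\ldots,p_n$ are affinely independent and have coordinate sum one, so they form a basis of $\R^X$. Define a linear functional $U(p)=\sum_x p(x)u(x)$ on $\R^X$ by
\[
U(p_0)=[p_0,p_1],\qquad U(p_1)=\dots=U(p_n)=0 .
\]
It suffices to show that $[p,q]=\sgn U(p-q)$ for all $p,q\in\L$.

Write $p-q=\sum_{k=0}^n c_kp_k$. Exchanging $p$ and $q$ if necessary, assume $c_0\geq0$. Summing coordinates gives $\sum_k c_k=0$, so $m:=\sum_k c_k^+=\sum_k c_k^-\geq c_0$. Then
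\begin{equation}\label{eq:main}
\begin{aligned}
\frac{p+mp_1}{1+m}
&\sim\frac{p+\sum_k c_k^-p_k}{1+m}\\
&=\frac{q+\sum_k c_k^+p_k}{1+m}
\sim\frac{q+c_0p_0+(m-c_0)p_1}{1+m}.
\end{aligned}
\end{equation}
All four terms are mixtures of lotteries. The equality rearranges the expansion of $p-q$. Both indifferences follow by replacing $p_2,\ldots,p_n$ with $p_1$, one at a time, since $c_0^-=0$ and $c_0^+=c_0$.

Compare the two ends of \eqref{eq:main} with $r:=(q+mp_1)/(1+m)$. The left end is $r$ with $q$ replaced by $p$, so by IND its comparison with $r$ has value $[p,q]$. The right end is $r$ with weight $c_0/(1+m)$ moved from $p_1$ to $p_0$, so its comparison with $r$ has value $[p_0,p_1]$ if $c_0>0$ and value $0$ if $c_0=0$. The two ends are indifferent, so these values agree:
\[
[p,q]=\sgn(c_0)\,[p_0,p_1]=\sgn U(p-q).
\]

\emph{(ii)$\Rightarrow$(i).} The functional $U(p)=\sum_x p(x)u(x)$ is linear, which gives IND. The two equations $\sum_x v(x)=0$ and $U(v)=0$ in $n+1$ unknowns have $n-1$ linearly independent solutions $v_2,\ldots,v_n$. Scale these so that no coordinate exceeds $1/(n+1)$ in absolute value. Let $p_1$ be the uniform lottery and put $p_k:=p_1+v_k$ for $k=2,\ldots,n$. Then $p_1,\ldots,p_n$ are affinely independent lotteries with the same expected utility, which gives IP.
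\end{proof}

\end{document}
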